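\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{A Short Proof that Gradient Methods Learn a Single Neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
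Yehudai and Shamir proved that gradient flow, gradient descent and stochastic gradient descent (SGD) learn a single neuron with a monotone activation, if the inputs are spread near the origin and the initial distance to the target is less than its norm. We give a short, self-contained proof of their theorem. It consists of one integral in polar coordinates, one contraction inequality shared by the three methods, and one application of Markov's inequality. The resulting bounds are stronger: for SGD, the number of iterations is logarithmic rather than polynomial in the inverse accuracy. We also give a short proof of their guarantee for spherically symmetric inputs.
\end{abstract}

\section{Introduction}

A single neuron is a basic test case for the theory of neural network training, since its loss is already non-convex and may be non-smooth. In the realizable version of the problem, we are given an activation $\sigma:\reals\to\reals$ and inputs from a distribution $\Dcal$ on $\reals^d$, and we seek an unknown unit vector $\bv$ by minimizing
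\begin{equation}\label{eq:F}
F(\bw):=\tfrac12\,\E_{\bx\sim\Dcal}\left[\left(\sigma(\bw^\top\bx)-\sigma(\bv^\top\bx)\right)^2\right].
\end{equation}
The main theorem of Yehudai and Shamir \cite[Thm.~5.3]{YS} states that under mild assumptions, gradient flow, gradient descent and SGD all converge to $\bv$ from any point of the ball $\norm{\bw-\bv}<1$. It rests on a lower bound for the correlation between $\nabla F(\bw)$ and $\bw-\bv$ \cite[Thm.~4.2]{YS}.

Most of the work in their proof concerns SGD. A maximal Azuma inequality for a truncated process keeps the iterates in the ball for one epoch. A second concentration argument compares the iterates with their means, and a union bound joins the epochs. The purpose of this paper is to show that none of these steps is needed. We proceed as follows:
\begin{itemize}
\item In Sec.~\ref{sec:corr}, we prove the correlation bound, with a better constant, by evaluating an integral over a circular sector.
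\item In Sec.~\ref{sec:conv}, we show that a stochastic step of size $\eta$ multiplies the squared error by at most $1-\eta Z$, where $Z$ lies in a fixed interval $[0,L]$ and its mean is bounded below on the ball. The mean of $Z$ gives the rates for gradient flow and gradient descent. For SGD, we raise the factor to the power $1/(\eta L)$, which cancels the step size, and apply Markov's inequality.
\item In Subsection~\ref{sec:orig}, we recover all three parts of \cite[Thm.~5.3]{YS} with their original constants. The original SGD step size relies on an unstated normalization, $L\ge1$, and we show by example that it cannot simply be dropped. Our own theorem does not need it.
\item In Sec.~\ref{sec:sph}, we reprove the guarantee for the ReLU under spherically symmetric inputs \cite[Thm.~6.4]{YS}, without case analysis.
\end{itemize}

\subsection{Related Work}

The assumptions below, the use of $\norm{\bw-\bv}^2$ as a potential, and the reduction of the correlation bound to a planar sector are all from \cite{YS}. There the sector integral is estimated by inscribing two rectangles. Wu \cite{Wu} adapted that bound to some non-monotone activations and applied it to gradient flow. Vardi, Yehudai and Shamir \cite{VYS} analyzed gradient descent for a ReLU neuron with a bias term. These two works do not treat the SGD guarantee, and we know of no earlier proof of all three parts of the theorem other than the original one.

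The closest work on neurons is that of Frei, Cao and Gu \cite[Appendix~D]{FCG}, who build on the analysis of GLMtron \cite{KKKS}. They observed that in the realizable case, an SGD step of size at most $1/L$ never increases the distance to the target. This observation, which is the deterministic part of Lemma~\ref{lem:step}, is due to them. They add up the decrements and obtain loss $\epsilon$ in $O(1/\epsilon)$ iterations. We instead divide each decrement by the current squared error and multiply the resulting factors, which gives a linear rate for the distance itself.

Viewing a step as a random contraction of the error is standard for the randomized Kaczmarz method \cite{SV}, and higher moments of that error are studied in \cite{ACHLR}. Closest to our probabilistic step is the work of Galli, Parletta and Paudice \cite[Thm.~4.1]{GPP}. They use monotonicity of the distance and contraction of moments to bound the error of SGD under interpolation, and our SGD bound has the same form as theirs. Their theorem requires smooth convex sample losses and a strongly convex objective, so it does not cover Eq.~(\ref{eq:F}). Our contribution is to show that these two ideas, with a suitable choice of moment, replace the entire stochastic analysis of \cite{YS}. No result from the works above is used in our proofs.

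\section{Preliminaries}

\textbf{Notation.} Vectors are in bold, $d\ge2$, and $\norm{\bv}=1$. For $\bw\ne\mathbf0$, we write $\bar\bw=\bw/\norm{\bw}$, and $\theta(\bw,\bv)\in[0,\pi]$ is the angle between $\bw$ and $\bv$. Throughout, $\bu:=\bw-\bv$ is the error.

\textbf{Gradients.} We keep the conventions of \cite{YS}. The activation is continuous, and is differentiable outside a finite set. At a point of this set it has one-sided derivatives, and $\sigma'$ is assigned a value between them. We set
\[
\bg(\bw,\bx):=\left(\sigma(\bw^\top\bx)-\sigma(\bv^\top\bx)\right)\sigma'(\bw^\top\bx)\,\bx,
\qquad \nabla F(\bw):=\E_\bx[\bg(\bw,\bx)],
\]
and assume that this expectation exists. It is convenient to write
\begin{equation}\label{eq:factor}
\bg(\bw,\bx)=a\,(\bu^\top\bx)\,\bx,
\qquad
a=a(\bw,\bx):=\sigma'(\bw^\top\bx)\cdot\frac{\sigma(\bw^\top\bx)-\sigma(\bv^\top\bx)}{\bw^\top\bx-\bv^\top\bx},
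\end{equation}
where the quotient is read as $\sigma'(\bw^\top\bx)$ if its denominator vanishes. By the mean value theorem, applied piecewise, both factors of $a$ lie between the infimum and the supremum of $\sigma'$ on the segment joining $\bw^\top\bx$ and $\bv^\top\bx$.

\textbf{Algorithms.} We study three methods, the last two with a fixed step size $\eta>0$:
\begin{itemize}
\item \textbf{Gradient Flow}: $\bw(t)$ is any solution of $\dot\bw(t)=-\nabla F(\bw(t))$, started at $\bw(0)=\bw_0$.
\item \textbf{Gradient Descent}: $\bw_{t+1}=\bw_t-\eta\nabla F(\bw_t)$.
\item \textbf{SGD}: $\bw_{t+1}=\bw_t-\eta\,\bg(\bw_t,\bx_t)$, where $\bx_0,\bx_1,\ldots$ are independent samples from $\Dcal$.
\end{itemize}

\section{The Gradient is Correlated with the Error}\label{sec:corr}

We begin with the conditions of \cite[Assumption~4.1]{YS}.

\begin{assumption}\label{as:spread}
There are $\alpha,\beta,\gamma>0$ such that:
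\begin{enumerate}
\item The orthogonal projection of $\bx\sim\Dcal$ onto any two-dimensional subspace containing $\bv$ has a density, which is at least $\beta$ on the disc of radius $\alpha$ around the origin.
\item $\sigma$ is non-decreasing, and $\sigma'\ge\gamma$ on $(0,2\alpha)$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:corr}
Under Assumption~\ref{as:spread}, if $0<\norm{\bw}\le2$ and $\theta(\bw,\bv)\le\pi-\phi$ for some $\phi\in(0,\pi]$, then
\[
\inner{\nabla F(\bw),\bw-\bv}\ \ge\ \frac{\alpha^4\beta\gamma^2}{8}\,(\phi-\sin\phi)\,\norm{\bw-\bv}^2 .
\]
For the ReLU, this holds with $\gamma=1$ and no upper bound on $\norm{\bw}$.
\end{theorem}

The proof is in Appendix~\ref{app:corr}. The left-hand side equals $\E[a(\bu^\top\bx)^2]$, where $a\ge0$ everywhere and $a\ge\gamma^2$ on a sector of opening $\phi$. The integral of a squared linear function over a sector is explicit.

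The corresponding bound in \cite[Thm.~4.2]{YS} has $\sin^3(\phi/4)/\sqrt2$ in place of $\phi-\sin\phi$. It follows from ours, because for $\phi\in(0,\pi]$,
\begin{equation}\label{eq:sine}
\phi-\sin\phi\ \ge\ \frac{\phi^3}{6}-\frac{\phi^5}{120}\ \ge\ \frac{\phi^3}{12}\ \ge\ \sin^3\left(\frac{\phi}{4}\right).
\end{equation}

\section{Convergence from a Single Contraction Inequality}\label{sec:conv}

To control the size of a step, we add the conditions of \cite[Assumption~5.2]{YS}.

\begin{assumption}\label{as:bound}
There are $c_1,c_2>0$ such that $\norm{\bx}^2\le c_1$ almost surely, and $\sigma'\le c_2$ on $\reals$.
\end{assumption}

In this section Assumptions~\ref{as:spread} and~\ref{as:bound} are in force, and we define
\[
L:=c_1c_2^2,\qquad \mu:=\frac{\alpha^4\beta\gamma^2}{16},\qquad
Z(\bw,\bx):=\frac{\inner{\bg(\bw,\bx),\bu}}{\norm{\bu}^2}\quad(\bw\ne\bv).
\]
The next lemma is all that we will need to know about the neuron.

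\begin{lemma}\label{lem:step}
Let $\bw\ne\bv$ and $0<\eta\le1/L$. Almost surely, $Z=Z(\bw,\bx)$ lies in $[0,L]$ and
\begin{equation}\label{eq:step}
\norm{\bu-\eta\,\bg(\bw,\bx)}^2\le(1-\eta Z)\norm{\bu}^2 .
\end{equation}
If $\norm{\bu}<1$, then also $\E_\bx[Z]\ge\mu$. In particular, $\mu\le L$.
\end{lemma}

\begin{proof}
In Eq.~(\ref{eq:factor}) we have $0\le a\le c_2^2$. Hence $Z=a(\bar\bu^\top\bx)^2\in[0,L]$, and $\norm{\bg}^2=a\norm{\bx}^2Z\norm{\bu}^2\le LZ\norm{\bu}^2$. Therefore
\[
\norm{\bu-\eta\bg}^2\le(1-2\eta Z+\eta^2LZ)\norm{\bu}^2\le(1-\eta Z)\norm{\bu}^2 .
\]
If $\norm{\bu}<1$, then $\norm{\bw}<2$ and $2\bw^\top\bv>\norm{\bw}^2$, so $\bw\neq\mathbf0$ and $\theta(\bw,\bv)<\pi/2$. Thm.~\ref{thm:corr} with $\phi=\pi/2$ gives $\E_\bx[Z]\ge\mu$, since $\pi/2-1>1/2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\norm{\bw_0-\bv}<1$ and $0<\eta\le1/L$. Then:
\begin{enumerate}
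\item (Gradient Flow) For all $t\ge0$, $\ \norm{\bw(t)-\bv}^2\le e^{-2\mu t}\norm{\bw_0-\bv}^2$.
\item (Gradient Descent) For all $T\ge1$, $\ \norm{\bw_T-\bv}^2\le(1-\eta\mu)^T\norm{\bw_0-\bv}^2$.
\item (SGD) For all $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\norm{\bw_T-\bv}^2\le\delta^{-\eta L}\,e^{-\eta\mu T/2}\,\norm{\bw_0-\bv}^2 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. By Eq.~(\ref{eq:step}), no sample can move an iterate away from $\bv$, so the iterates never leave the ball. For SGD, Markov's inequality applied to the squared error would cost a factor $1/\delta$, which is too much to recover the original guarantee. We apply it to the power $1/(\eta L)$ of the squared error instead. This moment still decreases by a fixed factor at each step, and the cost drops to $\delta^{-\eta L}$.

With $\eta=1/L$, SGD reaches squared error $\epsilon$ with probability at least $1-\delta$ once $T\ge\frac{2L}{\mu}\log\frac{1}{\epsilon\delta}$. The step size in \cite{YS} requires a number of iterations that grows at least like $\epsilon^{-2}$.

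\begin{remark}[Random initialization]
If $\bw_0=\tau\bz$ with $\bz$ a standard Gaussian vector and $\tau>0$, then $\norm{\bw_0-\bv}<1$ exactly when $2\bz^\top\bv>\tau\norm{\bz}^2$. The probability of this event tends to $1/2$ as $\tau\to0$. This is why the theorem yields convergence with constant probability from a small random initialization.
\end{remark}

\subsection{The Original Statement Follows}\label{sec:orig}

The following is \cite[Thm.~5.3]{YS}, with the parameter ranges and the normalization in its third part made explicit. Its proof, in Appendix~\ref{app:orig}, is only a comparison of constants.

\begin{corollary}\label{cor:orig}
Let $\lambda=\alpha^4\beta\gamma^2/210$ and $\norm{\bw_0-\bv}<1$. Then:
\begin{enumerate}
\item (Gradient Flow) For all $t\geq0$, $\ \norm{\bw(t)-\bv}^2\le e^{-\lambda t}\norm{\bw_0-\bv}^2$.
\item (Gradient Descent) If $\lambda'=\min\{1,\lambda\}$ and $\eta\le\lambda'/(2L^2)$, then for all $T\geq1$,
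\[
\norm{\bw_T-\bv}^2\le(1-\eta\lambda'/2)^T\norm{\bw_0-\bv}^2 .
\]
\item (SGD) Let $L\ge1$, $\epsilon_1,\epsilon_2,\delta\in(0,1)$ and $\norm{\bw_0-\bv}^2\le1-\epsilon_1$. With $c_3=2^{-\lambda/(20L)}-2^{-\lambda/(18L)}$, suppose that
\[
\eta\le\frac{\lambda\epsilon_1^2\epsilon_2^2c_3^2}{60L^3\log(2/\delta)},
\qquad T\ge\frac{2\log(1/\epsilon_2)}{\lambda\eta}.
\]
Then $\norm{\bw_T-\bv}^2\le\epsilon_2$ with probability at least $1-\lceil20L\log(1/\epsilon_2)/\lambda\rceil\delta$.
\end{enumerate}
Moreover, for every $L>0$, the third part holds with probability at least $1-\delta$ if its step size condition is replaced by $\eta\le\epsilon_1/(L\log(e/\delta))$.
\end{corollary}

\begin{remark}[The normalization]\label{rem:norm}
The condition $L\ge1$ is not written in \cite[Thm.~5.3]{YS}, but it is used in the proof of Lemma~C.2 there, where $c_1c_2^2$ is bounded by $c_1^2c_2^4$. It can always be arranged by increasing $c_1$. Some such condition is necessary: the original step size is of order $L^{-2}$ when $\lambda/L$ is fixed, and Appendix~\ref{app:example} shows that the third part is false if $L$ may be arbitrarily small.
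\end{remark}

\section{Convergence for Spherically Symmetric Inputs}\label{sec:sph}

For the ReLU and symmetric inputs, gradient flow converges from almost every starting point. Assumption~\ref{as:bound} is not needed here.

\begin{theorem}\label{thm:sph}
Let $\sigma(z)=\max\{0,z\}$. Let $\Dcal$ be spherically symmetric, with a finite second moment, and satisfy Assumption~\ref{as:spread}(1). If $\bw_0\ne\mathbf0$ and $\theta(\bw_0,\bv)\le\pi-\epsilon$ for some $\epsilon\in(0,\pi]$, then gradient flow satisfies, for all $t\ge0$,
\[
\norm{\bw(t)-\bv}^2\le\exp\left(-\frac{\alpha^4\beta}{4}(\epsilon-\sin\epsilon)\,t\right)\norm{\bw_0-\bv}^2 .
\]
\end{theorem}

By Eq.~(\ref{eq:sine}), this implies \cite[Thm.~6.4]{YS}, which has the rate $\alpha^4\beta\sin^3(\epsilon/8)/(8\sqrt2)$ and also assumes $\norm{\bw_0}\le2$. (The square on the initial distance appears in their proof, and is missing from their statement.)

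The proof, in Appendix~\ref{app:sph}, follows their plan of showing that the flow avoids the origin and that the angle does not increase. Both steps become shorter. For the first, it suffices that the norm decays at most exponentially. For the second, we use the same reflection as they do, but average over it, so that monotonicity of $\sigma$ settles all cases together.

\appendix

\section{Proofs from Sec.~\ref{sec:corr}}\label{app:corr}

\begin{proof}[Proof of Thm.~\ref{thm:corr}]
We may assume $\bu\ne\mathbf0$. Fix a two-dimensional subspace containing $\bw$ and $\bv$, and let $\by$ be the projection of $\bx$ onto it. By Eq.~(\ref{eq:factor}), $\inner{\nabla F(\bw),\bu}=\E[a(\bu^\top\by)^2]$, and $a\ge0$ because $\sigma$ is non-decreasing.

The half-planes $\bw^\top\by>0$ and $\bv^\top\by>0$ meet in a cone of opening $\pi-\theta(\bw,\bv)\ge\phi$. Take an open sector of radius $\alpha$ and opening $\phi$ inside this cone. On this sector the density of $\by$ is at least $\beta$. Also, $\bw^\top\by$ and $\bv^\top\by$ lie in $(0,2\alpha)$, so $a\ge\gamma^2$. For the ReLU, $a=1$ on the whole cone, whatever the norm of $\bw$.

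Use polar coordinates $(r,s)$ with the angle measured from $\bu$, so that $\bu^\top\by=\norm{\bu}r\cos s$ and the sector is $(0,\alpha)\times(\psi,\psi+\phi)$ for some $\psi$. Then
\[
\frac{\inner{\nabla F(\bw),\bu}}{\beta\gamma^2\norm{\bu}^2}
\ \ge\ \int_0^\alpha r^3\,dr\int_\psi^{\psi+\phi}\cos^2s\,ds
\ =\ \frac{\alpha^4}{8}\big(\phi+\sin\phi\,\cos(2\psi+\phi)\big)
\ \ge\ \frac{\alpha^4}{8}(\phi-\sin\phi).\qedhere
\]
\end{proof}

\section{Proofs from Sec.~\ref{sec:conv}}

\subsection{The Three Gradient Methods}\label{app:main}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Let $X_t$ be the squared distance to $\bv$ at time $t$, and let $Z_t$ be the variable $Z$ at the current point. Since $\bg(\bv,\bx)=\mathbf0$, the inequalities below are trivial when $X_t=0$.

\emph{Gradient flow.} We have $\dot X_t=-2X_t\E_\bx[Z_t]\le0$, so $X_t<1$ for all $t$. By Lemma~\ref{lem:step}, $\dot X_t\le-2\mu X_t$, and hence $X_t\le e^{-2\mu t}X_0$.

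\emph{Gradient descent.} If $X_t<1$, then Jensen's inequality and Lemma~\ref{lem:step} give
\[
X_{t+1}\le\E_\bx\norm{\bw_t-\bv-\eta\,\bg(\bw_t,\bx)}^2\le(1-\eta\mu)X_t .
\]
The claim follows by induction.

\emph{SGD.} By Eq.~(\ref{eq:step}), almost surely $X_{t+1}\le(1-\eta Z_t)X_t\le X_t$ for all $t$. Thus $X_t<1$, and so $\E[Z_t\mid\bw_t]\ge\mu$. Put $p=1/(\eta L)$. Since $0\le Z_t\le L$ and $e^{-z}\le1-z/2$ on $[0,1]$,
\[
(1-\eta Z_t)^p\le e^{-Z_t/L}\le1-\frac{Z_t}{2L},
\qquad\text{so}\qquad
\E[X_{t+1}^p\mid\bw_t]\le\left(1-\frac{\mu}{2L}\right)X_t^p\le e^{-\mu/(2L)}X_t^p .
\]
Iterating, $\E[X_T^p]\le(e^{-\eta\mu T/2}X_0)^p$. By Markov's inequality, $X_T$ exceeds $\delta^{-1/p}e^{-\eta\mu T/2}X_0$ with probability at most $\delta$.
\end{proof}

\subsection{The Original Constants}\label{app:orig}

\begin{proof}[Proof of Corollary~\ref{cor:orig}]
We have $\lambda'\le\lambda\le\mu\le L$. This gives the first part. It also gives the second, since there $\eta\le\lambda'/(2L^2)\le1/L$.

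For SGD, suppose first that $\eta L\log(e/\delta)\le\epsilon_1$. Then $\eta\le1/L$ and $\delta^{-\eta L}\le e^{\epsilon_1}$. Thm.~\ref{thm:main} shows that with probability at least $1-\delta$,
\[
\norm{\bw_T-\bv}^2\le e^{\epsilon_1}(1-\epsilon_1)\,e^{-\eta\lambda T/2}\le\epsilon_2 ,
\]
which is the last assertion of the corollary. In the third part, $\lambda\le L\le L^2$ and $0<c_3<1$, so $\eta L\le\epsilon_1/(60\log(2/\delta))\le\epsilon_1/\log(e/\delta)$. The previous bound therefore applies, and the ceiling in the failure probability is at least $1$.
\end{proof}

\subsection{The Example for Remark~\ref{rem:norm}}\label{app:example}

Let $\bx$ be uniform on the unit disc in $\reals^2$, and let $\sigma(z)=sz$ with $s>0$. The assumptions hold with $\alpha=c_1=1$, $\beta=1/\pi$ and $\gamma=c_2=s$, so $L=s^2$ and $\lambda/L$ does not depend on $s$. Take $\bw_0=\bv/2$ and $\epsilon_1=\epsilon_2=1/2$. Fix $\delta$, independently of $s$, so that the success probability in Corollary~\ref{cor:orig}(3) is at least $1/2$.

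The largest step size allowed there is $\eta=Cs^{-4}$, for a constant $C>0$. As $s\to0$ we have $\lambda\eta\to\infty$, so $T=1$ is eventually allowed. However,
\[
\bw_1-\bv=\left(I-Cs^{-2}\bx_0\bx_0^\top\right)(\bw_0-\bv),
\]
and the norm of this vector tends to infinity almost surely. The success probability thus tends to $0$.

\section{Proofs from Sec.~\ref{sec:sph}}\label{app:sph}

\begin{proof}[Proof of Thm.~\ref{thm:sph}]
Write $\bw=\bw(t)$ and $m=\E\norm{\bx}^2$. The ReLU is non-negative and satisfies $z\sigma'(z)=\sigma(z)$, so
\[
\frac{d}{dt}\norm{\bw}^2=2\,\E\left[\sigma(\bv^\top\bx)\sigma(\bw^\top\bx)-\sigma(\bw^\top\bx)^2\right]\ge-2m\norm{\bw}^2 .
\]
Hence $\norm{\bw(t)}\ge e^{-mt}\norm{\bw_0}>0$, and the angle is always defined.

Next, write $\bv=\kappa\bar\bw+\bq$ with $\bq\perp\bw$, so that $\kappa=\cos\theta(\bw,\bv)$ and $\dot\kappa=-\inner{\nabla F(\bw),\bq}/\norm{\bw}$. If $\bq=\mathbf0$, then $\dot\kappa=0$. Otherwise, reflection in the hyperplane orthogonal to $\bq$ preserves $\Dcal$ and $\bw^\top\bx$, and negates $\bq^\top\bx$. Averaging over this reflection cancels the term containing $\sigma(\bw^\top\bx)$, and leaves
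\[
-\inner{\nabla F(\bw),\bq}
=\tfrac12\,\E\left[\sigma'(\bw^\top\bx)\left(\sigma(\kappa\bar\bw^\top\bx+\bq^\top\bx)-\sigma(\kappa\bar\bw^\top\bx-\bq^\top\bx)\right)\bq^\top\bx\right].
\]
The integrand is non-negative because $\sigma$ is non-decreasing. Thus $\dot\kappa\ge0$, and $\theta(\bw(t),\bv)\le\pi-\epsilon$ for all $t$. Thm.~\ref{thm:corr} now gives
\[
\frac{d}{dt}\norm{\bw-\bv}^2\le-\frac{\alpha^4\beta}{4}(\epsilon-\sin\epsilon)\norm{\bw-\bv}^2,
\]
and integrating completes the proof.
\end{proof}

\end{document}
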